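# Sample Replay Algorithm for Stochastic Non-smooth Optimization with Doubly Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function with a locally polyhedral structure can be minimized from $T$ stochastic subgradients with an error that is exponentially small in $T$. This is optimal when each sample is used once. This paper determines the optimal rate when samples can be stored and reused. At any fixed confidence level the rate is $\exp(-\exp(\Theta(T/\kappa^2)))$, where $\kappa$ is the condition number. The oracle is only required to be unbiased with a bounded second moment. The sampled losses need not be convex, and the minimizer need not be unique. For a unique minimizer, the upper and lower bounds on the number of samples match jointly in accuracy, dimension, confidence and $\kappa$, up to absolute constants and an additive $O(\kappa^2\log\kappa)$ term.

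## I. Introduction

Consider the problem
$$\min_{w\in\mathcal W}F(w),\tag{1}$$
where $\mathcal W\subseteq\mathbb R^N$ is closed and convex and $F$ is convex and continuous. Information about $F$ comes from independent samples $z_1,\dots,z_T$ of an unknown distribution. For each $w\in\mathcal W$, an oracle returns a vector $\hat g(w,z)$ whose mean over $z$ is a subgradient of $F$ at $w$.

The map $\hat g(\cdot,z)$ need not be a subgradient field of a convex function. For example, it can come from a hinge loss that has been corrected for label noise [2], or from a randomly quantized subgradient.

The function is *locally polyhedral* [1] if $F(w)-F^*\ge L\,d(w)$, where $d(w)$ is the distance from $w$ to the optimal set. Let $G^2$ bound the second moment of the oracle, let $\kappa=G/L$, and let $R$ bound the initial distance. An estimate $\hat w\in\mathcal W$ is an *$(\epsilon,\delta)$-approximation* if
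$$\mathbb P\{d(\hat w)\le\epsilon R\}\ge1-\delta .$$
On this event $F(\hat w)-F^*\le\epsilon GR$.

Supittayapornpong and Neely [1] show that the locally polyhedral structure improves the stochastic rate from $O(1/\sqrt T)$ to $O(1/T)$. They also obtain linear convergence with exact subgradients, as in [3]. Restarted methods later achieved nearly linear convergence with stochastic subgradients [4], [5]. The bound in [4] is $O(\kappa^2\log(1/\epsilon)\log(\log(1/\epsilon)/\delta))$ samples. If each sample is evaluated at one point only, $\Omega(\kappa^2\log(1/\epsilon))$ samples are necessary, because the problem contains noisy binary search [6], [7].

In the learning problems that motivate [1], a sample is a data record and can be evaluated many times. Known results that exploit this assume that every sampled loss is convex. The sample average approximation then finds a unique sharp minimizer exactly from finitely many samples [8], [9]. The recent stationarity bound in [10] implies that $O(\kappa^2N)$ convex samples give an exact solution with constant probability. These results do not apply to the general oracle of [1].

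This paper determines how many samples that oracle requires. Define
$$\Lambda=\min\{\log N,\ \log(1/\epsilon)\}+\log\log(1/\epsilon)+\log(1/\delta).\tag{2}$$

1. With a unique minimizer, $O(\kappa^2\Lambda)$ samples suffice (Theorem 1). The algorithm makes $O(\kappa^2\log(1/(\epsilon\delta)))$ oracle evaluations, the same order as an optimal one-pass method.
2. With an optimal set of dimension $k$, $O((k+1)\kappa^2\log(N\log(1/\epsilon)/\delta))$ samples suffice (Theorem 2). For a bounded optimal set, a slower algorithm removes the factor $k+1$ from the $\log\log(1/\epsilon)$ term (Theorem 3).
3. For $\kappa\ge4$, every algorithm needs at least $\kappa^2(\Lambda-12\log\kappa)/33$ samples, even with unlimited evaluations (Theorem 4).

Thus the dependence on accuracy falls from $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$ and no further. In particular, the finite exactness of [8]–[10] is impossible for a general oracle, even when $N=1$.

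Several tools are borrowed. Random rounding as a way to reuse randomness goes back to Saks and Zhou [11] and underlies replicable learning [12]. The closest use in optimization is [13], which reuses samples across subproblems of variance-reduced methods that also have exact full-batch queries. The shrinking balls of Section II follow [4], and their error correction is modeled on noisy search [6], [14]. The agreement argument of Section IV is related to global stability [15]. The dimension lower bound uses random coordinate subsets, as in [16] and [10].

Section II gives the assumptions and a one-pass subroutine. Sections III and IV treat a unique minimizer and a general optimal set. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

The norm $\|\cdot\|$ is Euclidean, $B(c,r)$ is a closed ball, and $\Pi_{\mathcal C}$ is the projection on $\mathcal C$. Logarithms are natural unless a base is shown. The oracle $\hat g$ is jointly measurable. Throughout, $0<\epsilon\le1/4$, $0<\delta\le1/10$, and $K=\lceil\log_2(1/\epsilon)\rceil$.

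**Assumption 1.** The optimal set $\mathcal W^*$ is nonempty. A point $w_0\in\mathcal W$ and a number $R>0$ with $d(w_0)\le R$ are known.

**Assumption 2.** For a known $G$, $\mathbb E\|\hat g(w,z)\|^2\le G^2$ for all $w\in\mathcal W$.

**Assumption 3.** For a known $L\in(0,G]$, $F(w)-F^*\ge L\,d(w)$ for all $w\in\mathcal W$.

Assumption 3 is the locally polyhedral assumption of [1]. Assumption 2 is weaker than the almost sure bound used there.

### A. Frames and Passes

Let $n=\lceil10^8\kappa^2\rceil$. Numerical constants are not optimized.

A *frame* with center $c\in\mathcal W$ and radius $r>0$ uses $n$ samples to minimize
$$\phi(w)=F(w)+\tfrac L2\|w-c\|\quad\text{over}\quad\mathcal X=\mathcal W\cap B(c,r).$$
It starts at $v_0=c$ and takes constant steps
$$v_{t+1}=\Pi_{\mathcal X}\big[v_t-\alpha\big(\hat g(v_t,z_{t+1})+\tfrac L2e_t\big)\big],\qquad\alpha=\frac{2r}{3G\sqrt n}.$$
Here $e_t$ is the unit vector from $c$ to $v_t$, or zero if $v_t=c$. Let $y$ be the average of $v_0,\dots,v_{n-1}$. The frame *accepts* if $\|y-c\|\le r/2$ and *rejects* otherwise.

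A *batch* $Z$ consists of $mn$ samples, divided into $m$ blocks of size $n$.

> **Algorithm 1: $\mathrm{Pass}_Z(c,S)$**
>
> Set $r\leftarrow8S$. For $i=1,\dots,m$:
> - Run a frame with center $c$ and radius $r$ on block $i$ of $Z$.
> - If it accepts, set $(c,r)\leftarrow(y,r/2)$. Otherwise set $r\leftarrow2r$.
>
> Return $c$.

### B. Basic Results

Call a frame *good* if it either accepts with $d(y)\le r/16$ or rejects with $d(c)\ge7r/16$.

**Lemma 1.** Suppose Assumptions 1–3 hold. For fixed $c$ and $r$, a frame is good with probability at least $199/200$.

*Proof.* The step directions are unbiased subgradients of $\phi$ with second moment at most $(3G/2)^2$. The standard constant step size bound (see [1, Sec. II]) gives
$$\mathbb E\phi(y)-\min_{\mathcal X}\phi\le\frac{r^2}{2\alpha n}+\frac\alpha2\Big(\frac{3G}2\Big)^2=\frac{3Gr}{2\sqrt n}.$$
Define $\gamma=\frac2L(\phi(y)-\min_{\mathcal X}\phi)$. Then $\mathbb E\gamma\le3\cdot10^{-4}r$. By Markov's inequality, $\gamma\le r/16$ with probability at least $199/200$. It therefore suffices to prove
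$$\|y-c\|\le d(c)+\gamma,\qquad\min\{d(y),\ r-\|y-c\|\}\le\gamma.\tag{3}$$

The first inequality is trivial if $d(c)>r$. Otherwise the optimal point closest to $c$ lies in $\mathcal X$, so $\min_{\mathcal X}\phi\le F^*+\frac L2d(c)$. Since $\phi(y)\ge F^*+\frac L2\|y-c\|$, the inequality follows.

For the second, let $s$ be the minimum in (3). Move a distance $s$ from $y$ toward its closest optimal point. The new point lies in $\mathcal X$. By convexity and Assumption 3, $F$ decreases by at least $Ls$, while the penalty increases by at most $Ls/2$. Hence $s\le\gamma$. ∎

A bad frame can leave $\mathcal W^*$ outside the current ball. The next lemma shows that doubling the radius repairs this.

**Lemma 2.** Suppose Assumptions 1–3 hold. If $c\in\mathcal W$ is fixed and $d(c)\le S$, then
$$\mathbb E\,d\big(\mathrm{Pass}_Z(c,S)\big)\le(3/4)^mS.$$

*Proof.* Define $V=\max\{r,\ 64\,d(c)^2/r\}$, and let $V'$ be its value after one frame. There are three cases.

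i) The frame is good and accepts. Then $V'=r/2\le V/2$.

ii) The frame is good and rejects. Then $64\,d(c)^2/r\ge4r$, so $V'=V/2$.

iii) The frame is bad. If it rejects, $V'\le2V$. If it accepts, then $d(y)\le d(c)+r/2\le\frac58\sqrt{Vr}$, so $V'\le50V$.

Each frame uses new samples, so Lemma 1 gives
$$\mathbb E[V'\mid\text{past}]\le\big(\tfrac12+\tfrac{50}{200}\big)V=\tfrac34V.$$
Initially $V=8S$, and $d(c)\le V/8$ always holds. ∎

### C. Random Rounding

For $S>0$ and $u$ uniform on $[0,1]^N$, let $Q_{S,u}(w)$ be the point of the grid $\frac S{\sqrt N}(\mathbb Z^N+u)$ nearest to $w$. Ties are rounded upward.

**Lemma 3.** For fixed $w,w'\in\mathbb R^N$,
$$\|Q_{S,u}(w)-w\|\le\frac S2,\qquad\mathbb P\{Q_{S,u}(w)\ne Q_{S,u}(w')\}\le\frac{N\|w-w'\|}S.$$

*Proof.* Each coordinate moves by at most $S/(2\sqrt N)$. The $i$th coordinates are rounded differently with probability at most $\sqrt N|w_i-w_i'|/S$. Summing over $i$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

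## III. Unique Optimal Solution

In this section $\mathcal W^*=\{w^*\}$.

### A. Sample Replay

Lemma 2 cannot be applied directly to a second pass over the same batch, because the starting point of that pass depends on the batch. However, a pass ends so close to $w^*$ that a coarser grid is likely to round both to the same point. That grid point does not depend on the batch.

> **Algorithm 2: Sample Replay**
>
> Draw one batch $Z$. Set $\sigma=(3/4)^{m/2}$, $S_j=\sigma^jR$ and $c_0=w_0$. For $j=1,\dots,M$:
> - Draw a new shift $u_j$, and write $Q_j=Q_{S_j,u_j}$.
> - Set $c_j=\Pi_{\mathcal W}\big[Q_j(\mathrm{Pass}_Z(c_{j-1},S_{j-1}))\big]$.
>
> Return $c_M$.

**Lemma 4.** Suppose Assumptions 1–3 hold and $\mathcal W^*=\{w^*\}$. Then $\|c_M-w^*\|\le\sigma^MR$ with probability at least $1-NM\sigma$.

*Proof.* Define the reference points
$$c_0^\circ=w_0,\qquad c_j^\circ=\Pi_{\mathcal W}[Q_j(w^*)],\qquad y_j^\circ=\mathrm{Pass}_Z(c_{j-1}^\circ,S_{j-1}).$$
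Each $c_j^\circ$ is independent of $Z$ and satisfies $\|c_j^\circ-w^*\|\le S_j$. Lemma 2 gives
$$\mathbb E\|y_j^\circ-w^*\|\le\sigma^2S_{j-1}=\sigma S_j.$$
The shift $u_j$ is independent of $y_j^\circ$. By Lemma 3, $\mathbb P\{Q_j(y_j^\circ)\ne Q_j(w^*)\}\le N\sigma$. If none of these $M$ events occurs, induction gives $c_j=c_j^\circ$ for every $j$. ∎

### B. Convergence Rate

**Theorem 1.** Suppose Assumptions 1–3 hold and the minimizer is unique. An $(\epsilon,\delta)$-approximation can be computed from $O(\kappa^2\Lambda)$ samples with $O(\kappa^2\log(1/(\epsilon\delta)))$ oracle evaluations.

*Proof.* If $N\ge1/\epsilon$, use a single pass, with the smallest $m$ such that $(3/4)^m\le\epsilon\delta$. Lemma 2 and Markov's inequality give the result.

If $N<1/\epsilon$, run Algorithm 2 with the smallest $m$ such that $\sigma\le\delta/(NK)$, and with
$$M=\lceil\log(1/\epsilon)/\log(1/\sigma)\rceil\le K.$$
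By Lemma 4 the output is an $(\epsilon,\delta)$-approximation. The number of samples is $T=mn=O(\kappa^2\log(NK/\delta))$. Since $\log(1/\sigma)\ge m/7$, the number of evaluations is $MT\le T+7n\log(1/\epsilon)$. ∎

Equivalently, there are absolute constants $c,C>0$ such that $T\ge C\kappa^2\log(N/\delta)$ samples give
$$F(\hat w)-F^*\le GR\exp\!\big(-e^{cT/\kappa^2}\big)$$
with probability at least $1-\delta$.

Theorem 1 also gives exact solutions of piecewise linear problems with rational data. Suppose $R\le2^b$ and the coordinates of $w^*$ are rationals with denominators at most $2^b$. Continued fractions recover $w^*$ from an estimate with $\epsilon=2^{-3b-2}$. Hence $O(\kappa^2\log(Nb/\delta))$ samples suffice.

## IV. General Optimal Set

When $\mathcal W^*$ is not a singleton, different batches can lead to different optimal points, and rounding no longer removes the dependence on the batch. The algorithm of this section therefore replays two batches side by side.

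While the two batches agree, their common center belongs with high probability to a short list that does not depend on them. When they disagree, they have found two nearly optimal points that are far apart compared with their errors. Cutting across the chord between these points lowers the dimension of the optimal set.

Assume $\dim\mathcal W^*\le k$ for a known $k\le N$. The choice $k=N$ is always valid.

### A. Cutting Across a Chord

Let $\theta=1/(20N)$. For $y\ne y'$ with midpoint $o$, define the disc
$$D(y,y')=\{w:\ \langle w-o,\,y-y'\rangle=0,\ \ \|w-o\|\le\theta\|y-y'\|\}.$$
An arbitrary slice can destroy the constant in Assumption 3. This small disc nearly preserves it.

**Lemma 5.** Let $\mathcal C$ be closed and convex. Suppose $y\ne y'$ both lie within $\theta^2\|y-y'\|$ of $\mathcal C$, and let $D=D(y,y')$. Then $\mathcal C\cap D$ is nonempty, $\dim(\mathcal C\cap D)<\dim\mathcal C$, and
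$$\operatorname{dist}(w,\mathcal C\cap D)\le(1+8\theta)\operatorname{dist}(w,\mathcal C)\qquad\forall w\in D.$$

*Proof.* Translate and scale so that $y=e/2$ and $y'=-e/2$ for a unit vector $e$. Choose $q_\pm\in\mathcal C$ within $\theta^2$ of $\pm e/2$. Their midpoint shows that $\operatorname{dist}(0,\mathcal C)\le\theta^2$. Let $\mathcal C'=\mathcal C\cap e^\perp$ and fix $w\in D$.

We first pass from $\mathcal C$ to $\mathcal C'$. Let $p=\Pi_{\mathcal C}w$ and $a=\|w-p\|$. Projections are non-expansive, so $\|p\|\le\theta+\theta^2$. Write $p=p_\perp+he$ with $p_\perp\perp e$. Then $|h|\le a$ and $\|w-p_\perp\|\le a$. By symmetry, assume $h\ge0$.

The segment from $p$ to $q_-$ meets $e^\perp$ at a point $p'=(1-t)p+tq_-$ with $t\le a/(\frac12-\theta^2)$. Comparing the components orthogonal to $e$ gives
$$\|p'-p_\perp\|\le t(\theta+2\theta^2)\le3\theta a.$$
Hence
$$\operatorname{dist}(w,\mathcal C')\le(1+3\theta)\operatorname{dist}(w,\mathcal C).\tag{4}$$
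Applying (4) at $w=0$ gives a point $x_0\in\mathcal C'$ with $\|x_0\|\le2\theta^2$. Thus $\mathcal C\cap D$ is nonempty. Its dimension is smaller than that of $\mathcal C$ because $q_+\notin e^\perp$.

We next pass from $\mathcal C'$ to $\mathcal C\cap D$. Let $x=\Pi_{\mathcal C'}w$ and $b=\|w-x\|$. Both $b$ and $\|x-x_0\|$ are at most $\|w-x_0\|\le1.1\theta$. The projection inequality gives
$$\langle w-x,x\rangle\ge\langle w-x,x_0\rangle\ge-2\theta^2b.$$
Therefore $\|x\|^2\le\|w\|^2+4\theta^2b$, and so $\|x\|\le\theta(1+2b)$. The point $x'=(1-3b)x+3bx_0$ lies in $\mathcal C'$ and satisfies
$$\|x'\|\le\theta(1-b+6\theta b)\le\theta,\qquad\|x'-x\|\le4\theta b.$$
Hence $\operatorname{dist}(w,\mathcal C\cap D)\le(1+4\theta)b$. Combining this with (4) proves the lemma, since $(1+3\theta)(1+4\theta)\le1+8\theta$. ∎

Call a closed convex set $\mathcal W'\subseteq\mathcal W$ *admissible of order $i$* if $\mathcal C=\mathcal W'\cap\mathcal W^*$ is nonempty, $\dim\mathcal C\le k-i$, and
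$$F(w)-F^*\ge L(1+8\theta)^{-i}\operatorname{dist}(w,\mathcal C)\qquad\forall w\in\mathcal W'.$$
The set $\mathcal W$ is admissible of order $0$.

A *cut* at $y,y'\in\mathcal W'$ replaces $\mathcal W'$ by $\mathcal W'\cap D(y,y')$. It is *valid* if $y,y'$ and $\mathcal C$ satisfy the hypothesis of Lemma 5. A valid cut raises the order by one, so at most $k$ valid cuts can occur.

Since $(1+8\theta)^k\le e^{0.4}<2$, every admissible set satisfies Assumption 3 with constant $L/2$. In the rest of this section, frames and passes use $\mathcal W'$ and $L/2$ in place of $\mathcal W$ and $L$. Thus $n=\lceil4\cdot10^8\kappa^2\rceil$.

### B. Convergence Rate

> **Algorithm 3: Replay with Cuts**
>
> Set $\mathcal W'=\mathcal W$, $c_0=w_0$ and $S_j=2^{-j}R$. Draw batches $Z$ and $Z'$. For $j=1,\dots,K$:
> - Compute $y=\mathrm{Pass}_Z(c_{j-1},S_{j-1})$ and $y'=\mathrm{Pass}_{Z'}(c_{j-1},S_{j-1})$.
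> - Draw a new shift $u_j$, and write $Q_j=Q_{S_j,u_j}$.
> - If $Q_j(y)=Q_j(y')$, set $c_j=\Pi_{\mathcal W'}[Q_j(y)]$.
> - Otherwise, abort if $k$ cuts have already been made. If not, cut at $y,y'$, set $c_j=(y+y')/2$, and replace $Z$ and $Z'$ by new batches.
>
> Return $c_K$.

**Theorem 2.** Suppose Assumptions 1–3 hold and $\dim\mathcal W^*\le k$. For a suitable $m=O(\log(NK/\delta))$, Algorithm 3 returns an $(\epsilon,\delta)$-approximation. It uses
$$O\big((k+1)\kappa^2\,[\log N+\log\log(1/\epsilon)+\log(1/\delta)]\big)$$
samples and $O(\kappa^2K\log(NK/\delta))$ oracle evaluations.

*Proof.* Define
$$\beta=\frac\delta{5K(N+1)},\qquad\lambda=\frac{\beta^2}N,\qquad\tau=\theta^2\lambda.$$
Take the smallest $m$ with $(3/4)^m\le\tau\beta^2$. The algorithm draws at most $2(k+1)$ batches and makes at most $2K$ passes, which gives both counts.

A *phase* is the period during which one pair of batches is in use. Condition on the history at the start of a phase, just after step $j_0$. Suppose that $\mathcal W'$ is admissible and $\operatorname{dist}(c_{j_0},\mathcal C)\le S_{j_0}$, where $\mathcal C=\mathcal W'\cap\mathcal W^*$. This holds for the first phase.

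For a batch $Y$, define the trajectory that $Y$ would follow alone in $\mathcal W'$:
$$c_{j_0}(Y)=c_{j_0},\qquad c_j(Y)=\Pi_{\mathcal W'}\big[Q_j(\mathrm{Pass}_Y(c_{j-1}(Y),S_{j-1}))\big].$$
Until the next cut, $c_j=c_j(Z)=c_j(Z')$.

Given the shifts, $c_j(Y)$ takes countably many values. Let $q_j$ be its probability mass function for a random batch $Y$, and define
$$\mathcal P_j=\{c:\ q_j(c)\ge\beta\}.$$
This set has at most $1/\beta$ points. It depends on the shifts up to step $j$, but not on $Z$, $Z'$ or $u_{j+1}$.

For each $j_0<j\le K$, consider three events.

i) The points $c_{j-1}(Z)$ and $c_{j-1}(Z')$ are equal and lie outside $\mathcal P_{j-1}$. They are independent given the shifts, so the conditional probability is
$$\sum_{c\notin\mathcal P_{j-1}}q_{j-1}(c)^2\le\beta.$$

ii) For some $c\in\mathcal P_{j-1}$ with $\operatorname{dist}(c,\mathcal C)\le S_{j-1}$, one of $\mathrm{Pass}_Z(c,S_{j-1})$ and $\mathrm{Pass}_{Z'}(c,S_{j-1})$ is farther than $\tau S_{j-1}$ from $\mathcal C$. By Lemma 2 and Markov's inequality, the probability is at most $2(3/4)^m/(\tau\beta)\le2\beta$.

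iii) For some $c\in\mathcal P_{j-1}$, these two outputs are closer than $\lambda S_{j-1}$ to each other but are separated by $Q_j$. By Lemma 3, the probability is at most $2N\lambda/\beta=2\beta$.

With probability at least $1-5K\beta$, none of these events occurs for any $j$. Work on this event, and assume inductively that $\operatorname{dist}(c_{j-1},\mathcal C)\le S_{j-1}$. Then $c_{j-1}\in\mathcal P_{j-1}$, and both $y$ and $y'$ are within $\tau S_{j-1}$ of $\mathcal C$.

If the rounded points agree, then
$$\operatorname{dist}(c_j,\mathcal C)\le\tau S_{j-1}+S_j/2\le S_j.$$

If they disagree, then $\|y-y'\|\ge\lambda S_{j-1}$. The cut is valid because $\tau=\theta^2\lambda$. By convexity and Lemma 5, the midpoint $c_j$ is within $(1+8\theta)\tau S_{j-1}\le S_j$ of the new optimal set. The next phase therefore starts under the same hypotheses.

A $(k+1)$st valid cut is impossible, so the algorithm does not abort on these events. A union bound over at most $k+1$ phases gives $d(c_K)\le S_K\le\epsilon R$ with probability at least $1-\delta$. ∎

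### C. Removing the Dimension from the Exponent

Algorithm 3 pays $\log\log(1/\epsilon)$ once per phase. An exhaustive local search pays it only once, at the cost of a running time exponential in $N\log N$.

**Theorem 3.** Suppose Assumptions 1–3 hold, $\dim\mathcal W^*\le k$, and $\mathcal W^*\subseteq B(w_0,R)$. An $(\epsilon,\delta)$-approximation can be computed from
$$O\big(\kappa^2[\log\log(1/\epsilon)+\log(1/\delta)+(k+1)N\log(2N)]\big)$$
samples.

*Proof.* Draw $J$ blocks of $n$ samples, with $J$ odd. To *test* a triple $(\mathcal W',x,r)$ with $x\in\mathcal W'$, run one frame with center $x$ and radius $r$ on each block. The point $x$ *passes* if most frames accept. All tests use the same blocks.

Write $\mathcal C=\mathcal W'\cap\mathcal W^*$. Call the answer *correct* if $x$ passes and $\operatorname{dist}(x,\mathcal C)<r$, or if $x$ fails and $\operatorname{dist}(x,\mathcal C)>r/4$. The answer is correct whenever most frames are good. For a fixed triple with $\mathcal W'$ admissible, Lemma 1 and Hoeffding's inequality bound the probability of an incorrect answer by $e^{-J/3}$.

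The algorithm keeps a state $(\mathcal W',c,s)$ with $\mathcal W'$ admissible and $\mathcal C\subseteq B(c,s)$. The initial state is $(\mathcal W,w_0,R)$. In each step it sets $r=\theta^2s/4$ and tests $\Pi_{\mathcal W'}x$ for every
$$x\in\tfrac r{2\sqrt N}\mathbb Z^N\cap B(c,2s).$$
Let $\mathcal A$ be the set of passing points. With correct answers, every point of $\mathcal A$ is within $r$ of $\mathcal C$, and every point of $\mathcal C$ is within $r/4$ of $\mathcal A$.

- If $\operatorname{diam}\mathcal A\le s/4$, the algorithm moves $c$ to a point of $\mathcal A$ and halves $s$.
- Otherwise it cuts at two points of $\mathcal A$ that are more than $s/4$ apart. This cut is valid.

Both actions preserve the invariant. After $K$ halvings and at most $k$ cuts, $d(c)\le\epsilon R$. The algorithm aborts if $\mathcal A$ is empty or a $(k+1)$st cut is requested.

It remains to count the triples that can be tested after some sequence of correct answers. They form a deterministic set.

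For given $\mathcal W'$ and $s$, every grid point used lies within $3s$ of one fixed point of $\mathcal C$. There are at most $\Gamma=(1+48\sqrt N/\theta^2)^N$ such points.

A cut at scale $s$ requires $s/5\le\operatorname{diam}\mathcal C\le2s$. For a given $\mathcal W'$, at most four of the scales satisfy this. Hence each $\mathcal W'$ has at most $4\Gamma^2$ successors, and the number of triples is at most $K\Gamma(4\Gamma^2)^{k+1}$.

The first incorrect answer, if there is one, occurs at one of these triples. A union bound with $J=O(\log(K/\delta)+(k+1)N\log(2N))$ completes the proof. ∎

## V. Lower Bounds

In this section $\kappa\ge4$. An algorithm is *successful* if it returns an $(\epsilon,\delta)$-approximation from $T$ samples for every instance in $\mathbb R^N$ that has a unique minimizer and satisfies Assumptions 1–3. It may be randomized, and it may read each function $\hat g(\cdot,z_t)$ in full.

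The value of $R$ is irrelevant by scaling. One-dimensional instances are embedded in $\mathbb R^N$ as segments. The proofs use $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

### A. Dependence on Accuracy

The construction below places false minimizers at many scales. A false minimizer has the same internal structure as the true one, so finer scales cannot correct a wrong choice made at a coarser scale.

**Lemma 6.** Every successful algorithm satisfies
$$\log(1/\epsilon)\le\kappa^2e^{15T/\kappa^2}.$$
If success is required only for oracles with $\|\hat g\|\le G$ almost surely, then $\log(1/\epsilon)\le\kappa\,e^{6T/\kappa}$.

*Proof.* Let $\mathcal W=[0,1]$, $w_0=0$, $R=1$ and $b=2^{T+1}$. Let $H\ge0$ be the largest integer with $b^{-H}>2\epsilon$.

Form a tree of intervals of depth $H$ by repeatedly partitioning each interval into $b$ equal children. Each internal node $v$ has a hidden *chosen child* $\chi(v)$. These choices are independent and uniform.

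Let $x_v$ be the midpoint of the leaf reached from $v$ by following chosen children, and define $s_v(w)=L\operatorname{sign}(w-x_v)$. The objective is
$$F(w)=L|w-w^*|,\qquad w^*=x_{\mathrm{root}}.$$
Call the path from the root to the leaf containing $w^*$ the *true path*. Different leaf midpoints are more than $2\epsilon$ apart, so the algorithm must identify this leaf.

Fix $p\le1/2$. A sample is generated as follows, independently at each internal node $v$.

- The node is *loud* with probability $p$ and *quiet* otherwise.
- The node has a list of children. The list contains $\chi(v)$, and contains each other child independently with probability $1/2$.

Define a function $h_v$ on the interval $v$ recursively. For a leaf, $h_v=s_v$. For an internal node, set $h_v=h_{\chi(v)}$ on the chosen child. On each other child $c$, set
$$h_v=\begin{cases}h_c&\text{if $v$ is quiet and $c$ is listed,}\\ 0&\text{if $v$ is quiet and $c$ is not listed,}\\ \frac1p\big(s_v-\frac{1-p}2s_c\big)&\text{if $v$ is loud.}\end{cases}\tag{5}$$
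The sample given to the algorithm is the function $\hat g(\cdot,z)=h_{\mathrm{root}}$.

For fixed $\chi$ and every $w\in v$, induction from the leaves gives
$$\mathbb Eh_v(w)=s_v(w),\qquad|h_v(w)|\le\frac{3L}{2p},\qquad\mathbb Eh_v(w)^2\le\frac{5L^2}p.$$
The last bound holds because (5) implies $\mathbb Eh_v^2\le\frac12\mathbb Eh_c^2+\frac{9L^2}{4p}$. Thus the oracle is unbiased. The choice $p=5/\kappa^2$ satisfies Assumption 2, and the choice $p=2/\kappa$ gives $|\hat g|\le G$.

For an internal node $v$, let $E_v$ be the event that both of the following hold:

- $v$ is the first node on the true path that is quiet in all $T$ samples;
- the $T$ lists at $v$ have at least two children in common.

Condition on all loudness indicators, all lists, and all $\chi(v')$ with $v'\ne v$. This information determines whether $E_v$ occurs.

On $E_v$ it also determines the $T$ observed functions. Indeed, $h_v$ equals $h_c$ on each listed child $c$ and zero elsewhere, regardless of which listed child is chosen. For a proper ancestor $a$ of $v$, formula (5) uses $s_a$ only outside $\chi(a)$, where it is determined by $\chi(a)$ alone.

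The lists at $v$ have the same likelihood under every value of $\chi(v)$ in their intersection. Hence $\chi(v)$ is conditionally uniform on that intersection. The algorithm therefore fails with conditional probability at least $1/2$ on $E_v$.

Let $q=(1-p)^T$. The events $E_v$ are disjoint, and
$$\mathbb P\Big\{\bigcup_vE_v\Big\}=\big[1-(1-q)^H\big]\big[1-(1-2^{-T})^{b-1}\big].$$
If $Hq\ge1$, the failure probability is at least $\frac12(1-e^{-1})^2>\delta$. So a successful algorithm has $H<1/q\le e^{2pT}$. By the definition of $H$ and the inequality $T+1\le e^{pT}/p$,
$$\log_2\frac1{2\epsilon}\le(H+1)(T+1)\le\frac2pe^{3pT}.$$
Substituting the two values of $p$ proves the lemma. ∎

### B. Dependence on Dimension

**Lemma 7.** Every successful algorithm satisfies
$$\min\{\log N,\ \log(1/\epsilon)\}\le16T/\kappa^2+9\log\kappa.$$

*Proof.* Let $p=2/\kappa^2$, $q=(1-p)^T$ and $\beta=\max\{5\epsilon^2,\kappa/\sqrt N\}$. We show that no algorithm is successful if $q\ge8\sqrt\beta$. In that case $\beta\le1/64$.

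The Gilbert–Varshamov bound gives a code in $\{0,1\}^N$ with Hamming distance at least $\beta N$ and at least $2^{N(1-h(\beta))}$ words. Here $h(\beta)\le2\sqrt\beta$ is the binary entropy. Let $\mathcal W$ be the convex hull of the code, let $w_0$ be a fixed codeword, and let $R=\sqrt N$.

Let $w^*$ be a uniformly random codeword. A sample contains each coordinate in a set $A$ independently with probability $p$, and reveals $A$ and $w^*_A$. The oracle returns the minimum-norm subgradient of $G\|(w-w^*)_A\|$. Thus $\|\hat g\|\le G$ and
$$F(w)=G\,\mathbb E\|(w-w^*)_A\|.$$

To verify Assumption 3, write $u=w-w^*=\sum_{c\ne w^*}\lambda_c(c-w^*)$ with $\lambda_c\ge0$, and let $\lambda=\sum_{c\ne w^*}\lambda_c$. All the vectors $c-w^*$ lie in one orthant. Hence $\|u\|_\infty\le\lambda$ and $\sqrt N\|u\|\ge\|u\|_1\ge\lambda\beta N$. It follows that
$$\|u\|_\infty^2\le\frac{\|u\|^2}{\beta^2N}\le p\|u\|^2.$$
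For $X=\|u_A\|$, this gives $\mathbb EX^2=p\|u\|^2$ and $\mathbb EX^4\le2p^2\|u\|^4$. For $u\ne0$, Hölder's inequality yields
$$\mathbb EX\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|u\|}\kappa,$$
which is Assumption 3.

Distinct codewords are at least $\sqrt\beta R>2\epsilon R$ apart, so the algorithm must identify $w^*$. Let $Y$ be the number of coordinates missed by all $T$ samples. Given the sets $A$, there are at most $2^{N-Y}$ possible observations. The conditional success probability is therefore at most $2^{2\sqrt\beta N-Y}$.

The variable $Y$ is binomial with mean $qN\ge8\sqrt\beta N\ge16$. By Chebyshev's inequality, $Y\ge qN/2$ with probability at least $3/4$. So the success probability is at most $\frac14+2^{-qN/4}<\frac12$.

A successful algorithm therefore has $e^{-4T/\kappa^2}\le q<8\sqrt\beta$. Taking logarithms gives
$$16T/\kappa^2>2\log(1/\beta)-4\log8.$$
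The lemma follows from the definition of $\beta$ and $\kappa\ge4$. ∎

### C. Optimal Number of Samples

**Theorem 4.** For $\kappa\ge4$, every successful algorithm uses
$$T\ge\frac{\kappa^2}{33}\,(\Lambda-12\log\kappa)$$
samples.

*Proof.* On $\mathcal W=[0,1]$, let $F(w)$ be $Lw$ or $L(1-w)$ with equal probability. Let a sample be the constant function $\kappa^2F'$ with probability $\kappa^{-2}$, and zero otherwise. Assumptions 1–3 hold with $R=1$.

If all samples are zero, the algorithm fails with probability at least $1/2$. Hence $\log(1/\delta)\le2T/\kappa^2+\log2$.

Lemma 6 gives $\log\log(1/\epsilon)\le15T/\kappa^2+2\log\kappa$. Adding these two inequalities to that of Lemma 7 gives $\Lambda\le33T/\kappa^2+12\log\kappa$. ∎

By Theorems 1 and 4, the optimal number of samples for a unique minimizer is $\Theta(\kappa^2\Lambda)$ whenever $\Lambda\ge24\log\kappa$.

Theorems 3 and 4 cover all locally polyhedral problems on domains of diameter at most $R$, with arbitrary optimal sets. For fixed $N$, $\delta$ and $\kappa\ge4$, the smallest error that can be guaranteed with probability $1-\delta$ is
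$$R\exp\!\big(-\exp(\Theta(T/\kappa^2))\big)\qquad\text{as }T\to\infty.$$
The constants in $\Theta$ are absolute. The fixed confidence level matters: the example in the proof of Theorem 4 shows that the expected error cannot decay faster than exponentially in $T$.

## VI. Conclusion

For locally polyhedral convex functions with a general unbiased oracle, replaying samples changes the optimal convergence rate from exponential to doubly exponential in the number of samples. For a unique minimizer, constant step size frames and random rounding attain this rate without increasing the order of the number of oracle evaluations.

Three gaps remain. The upper and lower bounds differ by an additive $O(\kappa^2\log\kappa)$ term. It is not known whether a high-dimensional optimal set requires more than polylogarithmic dependence on $N$. Finally, under an almost sure bound on the oracle the rate is still doubly exponential, but the inner exponent is only located between $\Omega(T/\kappa^2)$ and $O(T/\kappa)$.

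## References

[1] S. Supittayapornpong and M. J. Neely, "Staggered time average algorithm for stochastic non-smooth optimization with $O(1/T)$ convergence," arXiv preprint, July 2016.

[2] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *Proc. NIPS*, 2013.

[3] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Math. Program.*, vol. 13, 1977.

[4] Y. Xu, Q. Lin, and T. Yang, "Stochastic convex optimization: Faster local growth implies faster global convergence," in *Proc. ICML*, 2017.

[5] D. Davis, D. Drusvyatskiy, and V. Charisopoulos, "Stochastic algorithms with geometric step decay converge linearly on sharp functions," arXiv:1907.09547, 2019.

[6] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," in *Proc. SODA*, 2007.

[7] A. Ramdas and A. Singh, "Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition," arXiv:1207.3012, 2012.

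[8] A. Shapiro and T. Homem-de-Mello, "On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs," *SIAM J. Optim.*, vol. 11, 2000.

[9] A. Shapiro, T. Homem-de-Mello, and J. Kim, "Conditioning of convex piecewise linear stochastic programs," *Math. Program.*, vol. 94, pp. 1–19, 2002.

[10] F. Areces, J. C. Duchi, and M. Sommers, "Random tilts to find stationary points in stochastic convex optimization," arXiv:2609.17798, 2026.

[11] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[12] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. STOC*, 2022.

[13] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv preprint, 2025.

[14] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

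[15] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," in *Proc. FOCS*, 2020.

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," in *Proc. COLT*, 2009.
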